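\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\caE}{\mathcal{E}}
\newcommand{\caI}{\mathcal{I}}
\newcommand{\caK}{\mathcal{K}}
\newcommand{\caR}{\mathcal{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wc}{W_{c}}
\newcommand{\Wno}{W_{\bar o}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\Res}{Res}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

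\title{\bf Quiver Semistability and Controllability of\\ Periodically Modulated Networked Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Murota and Soma used quiver semistability to define network-respecting controllability and observability of networked linear systems.
These notions are strictly weaker than the ordinary ones.
We give them an exact dynamical meaning.
In a network without parallel arcs and of total state dimension $n$, add the scalar term $\eps\lambda_i(t)I$ to the local matrix of each subsystem $i$.
Suppose that the $\lambda_i$ are distinct real-analytic functions of mean zero, with a common period that is nonresonant for each local matrix.
We prove that, for all but at most $n(n-1)$ amplitudes $\eps$, the reachable and unobservable subspaces on every time interval are exactly the network-respecting ones.
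If the $\lambda_i$ are shifts of the Jacobi function $\cn$ that are distinct modulo the half-period, the same holds for every system and every $\eps\ne0$.
These elliptic signals attain the smallest possible order of control energy as $\eps\to0$.
Moreover, the input-output map under them determines a network-respecting controllable and observable system up to changes of basis within the subsystems.
\end{abstract}

\section{Introduction}\label{sec:intro}
The Kalman decomposition of a linear time-invariant (LTI) system has two descriptions.
Algebraically, it comes from two extremal invariant subspaces.
Dynamically, these subspaces consist of the states that an input can reach and of the states that the output cannot see.

In a \emph{networked} LTI system, the two subspaces may cut across the subsystems.
Murota and Soma~\cite{MS26} recently proposed substitutes that do not.
Following Bader~\cite{Bad08}, they view the system as a representation of a marked quiver, and they define \emph{network-respecting controllability} and \emph{observability} as semistability in the sense of King~\cite{Kin94}.
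This leads to a controllable subrepresentation $\Wc$, an unobservable subrepresentation $\Wno$, and a Kalman-type decomposition that is carried out inside each subsystem.

These objects come with the algebraic description only.
Every reachable state lies in $\Wc$, but the converse fails.
For instance, if one subsystem drives two identical integrators with the same gain, then the difference of the integrators never moves, although the system can be network-respecting controllable.
So it is natural to ask:
\begin{quote}
How little has to be done to a network so that $\Wc$ becomes the set of states that can actually be reached, and $\Wno$ the set of states that actually cannot be seen?
\end{quote}

\subsection{Our contributions}
We show that it suffices to shake each subsystem slightly.
We replace the local matrix $A(i)$ of subsystem $i$ by
\[
    A(i)+\eps\lambda_i(t)I,
\]
where $\lambda_i$ is a scalar open-loop signal.
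Equivalently, one can leave the subsystems alone and multiply the links by positive scalar gains (Remark~\ref{rem:links}).
No states, inputs, or links are added, and every subrepresentation remains invariant.
Constant signals do not suffice in general (Proposition~\ref{prop:exp-poly}), so we consider periodic ones.
Throughout, networks have no parallel arcs, and $n$ denotes the total state dimension.

\paragraph{Periodic modulation realizes the Kalman-type decomposition.}
Let the $\lambda_i$ be \emph{any} distinct real-analytic $T$-periodic functions of mean zero, for example one sinusoid with different phases.
Assume that no single $A(i)$ has two eigenvalues that differ by a nonzero integer multiple of $2\pi\sqrt{-1}/T$.
Our main result (Theorem~\ref{thm:main}) is that the reachable subspace on every time interval equals $\Wc$ for all but at most $\binom n2$ values of $\eps$.
The same holds for the unobservable subspace and $\Wno$.
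In particular, every sufficiently small nonzero amplitude works.

The system matrices and the waveforms need not be generic, the frequency need not be high, and the network may have cycles.
Nothing is assumed about the interconnection matrices.
We prove the theorem under a weaker hypothesis on the signals, which each subsystem can check with its neighbors.
Examples show that this hypothesis, the nonresonance condition, and the exceptional amplitudes cannot be removed.

\paragraph{A modulation that works for all systems.}
Signals generated by a linear autonomous system always fail for some system on a four-vertex network (Proposition~\ref{prop:exp-poly}).
This changes when the cosine is replaced by the Jacobi elliptic function $\cn$, however small its modulus.
For $\lambda_i(t)=\cn(\omega t+\varphi_i)$ with phases distinct modulo the half-period, the conclusion holds for every system, every frequency, and every $\eps\neq0$ (Theorem~\ref{thm:cn}).
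As a consequence, the input-output map under this one modulation determines a network-respecting controllable and observable system, including its links, up to local changes of basis (Corollary~\ref{cor:ident}).

\paragraph{The cost in control energy.}
We define a canonical chain $F_0\le F_1\le\cdots$ that runs from the ordinary controllable subspace to $\Wc$.
On a fixed horizon, reaching a state in $F_k\setminus F_{k-1}$ takes energy of order at least $\eps^{-2k}$ under every measurable modulation of amplitude at most $\eps\le1$.
The elliptic signals attain this order for all states simultaneously (Theorem~\ref{thm:energy}).
Thus the chain measures the gap between the two notions of controllability.

\subsection{Related work}
It follows from known results that \emph{some} time-varying modulation reaches all of $\Wc$.
Sun, Ge, and Lee~\cite{SGL02} showed that the reachable set of a switched linear system is the smallest common invariant subspace containing the input directions, and their switching sequence is chosen for the given system.
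Li et al.~\cite{LCL17} studied the advantages of such switching in temporal networks.
The theory of universal inputs~\cite{Sus79,Son92} shows that generic smooth signals are as informative as all signals together, but it does not decide whether a prescribed signal is.
Sontag, Wang, and Megretski~\cite{SWM09} treated concrete classes of signals, namely steps and pulses, for the identification of generic bilinear systems.
For prescribed time-varying coefficients, Szigeti~\cite{Szi92} and Balas, Bokor, and Szab\'o~\cite{BBS03} obtained generalized Kalman rank conditions under an excitation hypothesis on the coefficients.
Our contribution is to identify explicit periodic signals that succeed, by conditions that do not involve the coupled dynamics.

Open-loop periodic modulation is the subject of vibrational control~\cite{Mee80}, which was recently extended to networks~\cite{NQA23,QPB24}.
That theory studies stability under fast and strong vibrations by averaging.
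Time variation has also been used to remove decentralized fixed modes~\cite{AM81,TTT85}.
Our statements are exact at a finite frequency and at small amplitudes.
Our nonresonance condition is the sampling condition of Kalman, Ho, and Narendra~\cite{KHN63}, imposed on each subsystem separately.
Ball, Groenewald, and Malakorn~\cite{BGM05} developed block-diagonal Kalman decompositions and a similarity theorem for systems that evolve along a free semigroup instead of real time.

The work closest to ours in technique is a lemma of Lu~\cite[Lemma~2.2]{Lu26}, proved for noncommutative identity testing.
In our language, it shows that the reachable subspace is $\Wc$ when all $A(i)$ vanish, the aggregated matrix is nilpotent, and $\lambda_i(t)=b_ie^t$ with distinct $b_i$.
As in that lemma, we encode a moving subspace by a primitive exterior vector and project its differential equation onto weight spaces.
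The new step in Theorem~\ref{thm:main} is to expand in the amplitude rather than in time, and to recover each link at an instant where the signals at its two ends cross.
This is what allows arbitrary matrices and arbitrary analytic waveforms.
Theorem~\ref{thm:cn} rests on two classical facts: the degree of an invariant subbundle is a sum of residues, and a subbundle of degree zero in a trivial bundle is constant (see \cite{BHS24} for connections on trivial bundles).
We prove the case that we need directly.

\paragraph{Organization of this paper.}
Section~\ref{sec:pre} fixes notation and recalls the results of~\cite{MS26} that we use.
Section~\ref{sec:periodic} contains the main theorem, its proof, and the examples.
Section~\ref{sec:elliptic} treats elliptic signals, identification, and control energy.

\section{Preliminaries on networked LTI systems and exterior powers}\label{sec:pre}
Our notation is that of~\cite{MS26}.
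Let $N=(N_0,N_1)$ be a quiver without self-loops or parallel arcs.\footnote{The dynamics depend only on the sum of the matrices on parallel arcs, so such arcs must be merged before $\Wc$ can have a dynamical meaning. A pair of opposite arcs is allowed.}
An arc $a$ goes from $ta$ to $ha$.
A \emph{networked LTI system} $V$ on $N$ consists of state spaces $V(i)=\R^{\alpha(i)}$, local matrices $A(i)$, $B(i)$, $C(i)$ for $i\in N_0$, and interconnection matrices $V(a)\colon V(ta)\to V(ha)$ for $a\in N_1$.
The matrix $B(i)$ or $C(i)$ is empty if $i$ has no input or no output.
Write $\R^n=\bigoplus_iV(i)$, and let $P_i$ be the projection onto $V(i)$.
Let $A_0$, $B$, and $C$ be the block diagonal matrices with blocks $A(i)$, $B(i)$, and $C(i)$.
The aggregated matrix $A$ is obtained from $A_0$ by placing $V(a)$ in the block $(ha,ta)$ for each arc $a$.

By a \emph{subrepresentation} we mean a family of subspaces $W(i)\le V(i)$ with $A(i)W(i)\le W(i)$ and $V(a)W(ta)\le W(ha)$ for all $i$ and $a$.
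We identify it with $\bigoplus_iW(i)\le\R^n$.
The subrepresentations are then exactly the subspaces invariant under $A$ and all $P_i$.
The \emph{controllable subrepresentation} $\Wc$ is the smallest one containing $\im B$.
The \emph{unobservable subrepresentation} $\Wno$ is the largest one contained in $\ker C$.

Murota and Soma attach self-loops and unmarked input and output vertices to $N$.
They call $V$ \emph{network-respecting controllable} if it is $(-\ones)$-semistable as a representation of this marked quiver, and \emph{network-respecting observable} if it is $\ones$-semistable.
The weight $-\ones_Z$ defines \emph{network-respecting target controllability} for $Z\subseteq N_0$.
We use semistability only through the following characterization.

\begin{lemma}[{\cite[Sections 3.3 and 3.6]{MS26}}]\label{lem:MS}
    The system $V$ is $(-\ones_Z)$-semistable if and only if $\Wc(i)=V(i)$ for all $i\in Z$.
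    It is $\ones$-semistable if and only if $\Wno=\{0\}$.
\end{lemma}

Next, let $\F$ be a field and $1\le r\le n$.
A nonzero decomposable vector $w=v_1\wedge\dots\wedge v_r\in\bigwedge^r\F^n$ determines the subspace
$[w]=\{v\mid v\wedge w=0\}=\operatorname{span}(v_1,\dots,v_r)$.
An $n\times n$ matrix $X$ acts on $\bigwedge^r\F^n$ by
\[
    \hat X(v_1\wedge\dots\wedge v_r)=\sum_{j=1}^r v_1\wedge\dots\wedge Xv_j\wedge\dots\wedge v_r .
\]
We need three standard facts.
\begin{itemize}
    \item[(E1)] The decomposable vectors are the common zeros of the Pl\"ucker relations, which are homogeneous quadratic polynomials with integer coefficients.
    \item[(E2)] The subspace $[w]$ is $X$-invariant if and only if $\hat Xw\in\F w$.
    \item[(E3)] For $\F=\R$ or $\C$, every eigenvalue of $\hat X$ is a sum of $r$ eigenvalues of $X$, and $[e^{t\hat X}w]=e^{tX}[w]$.
\end{itemize}

\section{Networked LTI systems under periodic modulation}\label{sec:periodic}
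Section~\ref{subsec:LTV} recalls the rank test for time-varying systems.
Section~\ref{subsec:main} defines modulated systems and states the main theorem, which we prove in Section~\ref{subsec:proof}.
Section~\ref{subsec:examples} examines its hypotheses.

\subsection{Preliminaries on time-varying systems}\label{subsec:LTV}
Consider the system $\dot x=M(t)x+Bu$, $y=Cx$, where $M$ is real-analytic on $\R$.
Let $\Phi(t,s)$ be its transition matrix, and put $\nabla=\frac{d}{dt}-M(t)$.
For $t_0<t_1$, the \emph{reachable subspace} $R(t_1)$ consists of the states $x(t_1)$ that can be reached from $x(t_0)=0$.
The \emph{unobservable subspace} $\bar O(t_0)$ consists of the states $x(t_0)$ for which $u=0$ gives $y=0$ on $[t_0,t_1]$.

\begin{lemma}[cf.~\cite{SM67}]\label{lem:SM}
    These subspaces do not depend on the other endpoint of the interval, and
    \[
        R(t)=\sum_{k\ge0}\im(\nabla^kB)(t)=\Phi(t,s)R(s)\qquad(s,t\in\R).
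    \]
    In particular, $\dim R(t)$ is constant.
    Moreover, $\bar O(t)^\perp$ is the reachable subspace of the pair $(-M^\top,C^\top)$ at time $t$.
\end{lemma}
\begin{proof}
    The space $R(t_1)$ is spanned by the columns of $\Phi(t_1,s)B$ for $s\in[t_0,t_1]$.
    This matrix is analytic in $s$, and its $k$th derivative is $\Phi(t_1,s)(\nabla^kB)(s)$.
    Hence the same space is spanned by its derivatives at $s=t_1$, and also by its values at all $s\in\R$.
    This gives both formulas.
    Likewise, $\bar O(t)^\perp$ is spanned by the columns of $\Phi(s,t)^\top C^\top$ for $s\in\R$, and $(t,s)\mapsto\Phi(s,t)^\top$ is the transition matrix of $-M^\top$.
\end{proof}

Suppose that the entries of $M$ lie in a field $\F$ of functions closed under $d/dt$.
By the Leibniz rule, the $\F$-span $\caR$ of the columns of all $\nabla^kB$ is $\nabla$-invariant.
If $\caR=[w]$ with $w=v_1\wedge\dots\wedge v_r$, then $\dot w-\hat Mw=\sum_jv_1\wedge\dots\wedge\nabla v_j\wedge\dots\wedge v_r$ is a multiple of $w$.
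Thus
\begin{equation}\label{eq:plucker}
    \dot w=(\hat M-q)w\qquad\text{for some }q\in\F.
\end{equation}

\subsection{Modulated networked systems}\label{subsec:main}
Let $\lambda=(\lambda_i)_{i\in N_0}$ be a family of real signals and let $\eps\in\R$.
The \emph{modulated system} is
\begin{equation}\label{eq:mod}
\begin{aligned}
    \dot x_i&=\bigl(A(i)+\eps\lambda_i(t)I\bigr)x_i+\sum_{a\in N_1:\,ha=i}V(a)x_{ta}+B(i)u_i,\\
    y_i&=C(i)x_i
\end{aligned}
\qquad(i\in N_0).
\end{equation}
Its system matrix is $M=A+\eps\Lambda(t)$, where $\Lambda(t)=\sum_i\lambda_i(t)P_i$.
For analytic signals, we denote its reachable and unobservable subspaces by $R_\eps(t)$ and $\bar O_\eps(t)$.
Every subrepresentation is invariant under $M(t)$.
Hence a trajectory starting at $0$ never leaves $\Wc$, even if the signals are only bounded and measurable.
In particular,
\begin{equation}\label{eq:easy}
    R_\eps(t)\le\Wc .
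\end{equation}

\begin{definition}[Admissible signals and nonresonant periods]\label{def:adm}
    Let the $\lambda_i$ be real-analytic with a common period $T>0$, and put $\delta_a=\lambda_{ha}-\lambda_{ta}$ for $a\in N_1$.
    We call $\lambda$ \emph{admissible} if
    \begin{itemize}
        \item[(A1)] each $\delta_a$ has a real zero but is not identically zero, and
        \item[(A2)] $\delta_a\not\equiv\delta_{a'}$ whenever two distinct arcs $a,a'$ have the same tail or the same head.
    \end{itemize}
    We call $T$ \emph{nonresonant} for $V$ if, for each $i\in N_0$, no two eigenvalues of $A(i)$ differ by a nonzero integer multiple of $2\pi\sqrt{-1}/T$.
\end{definition}

Distinct analytic $T$-periodic signals of mean zero are admissible, since a continuous function of mean zero has a zero.
Subsystems that are far apart may share a signal.
If all in-degrees and out-degrees are at most $\Delta$, then each $\lambda_i$ has to differ from at most $2\Delta^2$ others, so $2\Delta^2+1$ phases of one sinusoid suffice by greedy coloring.
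Every period is nonresonant if the $A(i)$ have real spectra, and every sufficiently small period is nonresonant in general.

\begin{theorem}\label{thm:main}
    Let $\lambda$ be an admissible family whose period $T$ is nonresonant for $V$.
    Then each of the statements
    \[
        R_\eps(t)=\Wc\ \text{ for all }t\in\R,
        \qquad\qquad
        \bar O_\eps(t)=\Wno\ \text{ for all }t\in\R
    \]
    holds for all but at most $\binom n2$ values of $\eps\in\R$.
\end{theorem}

A change of basis within the subsystems commutes with $\Lambda(t)$.
Hence, outside at most $n(n-1)$ amplitudes, the Kalman-type decomposition of~\cite[Section~3.4]{MS26} is a Kalman decomposition of~\eqref{eq:mod} in the ordinary sense.
We also obtain a dynamical characterization of semistability.
Say that $Z\subseteq N_0$ is \emph{steerable} on $[t_0,t_1]$ if $(x_i(t_1))_{i\in Z}$ can be given any value starting from $x(t_0)=0$.

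\begin{corollary}\label{cor:ss}
    Under the assumptions of Theorem~\ref{thm:main}, the following are equivalent for $Z\subseteq N_0$.
    \begin{enumerate}
        \item $V$ is $(-\ones_Z)$-semistable.
        \item $Z$ is steerable on some interval under some bounded measurable modulation.
        \item $Z$ is steerable on every interval under the given $\lambda$, for all but at most $\binom n2$ amplitudes.
    \end{enumerate}
\end{corollary}
\begin{proof}
    Lemma~\ref{lem:MS} and Theorem~\ref{thm:main} show that 1 implies 3, and 3 clearly implies 2.
    Since trajectories from $0$ stay in $\Wc$, statement 2 forces $\Wc(i)=V(i)$ for all $i\in Z$, which is 1.
\end{proof}

\subsection{The reachable subspace at infinite amplitude}\label{subsec:proof}
Although we are interested in small amplitudes, the rank test is polynomial in $\eps$, so we may study it as $\eps\to\infty$.
In this limit the subsystems decouple, except at the instants where the signals at the two ends of a link cross.
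At those instants the limit of the reachable subspace must be invariant under the link.
The network therefore behaves like a sampled system, which explains the nonresonance condition.

In this section $\lambda$ is admissible and $B\ne0$.
Let $\caK$ be the field of fractions of the ring of $T$-periodic real-analytic functions.
We regard $\eps$ as an indeterminate with $d\eps/dt=0$.
Let $\caR\le\caK(\eps)^n$ be the span of the columns of all $\nabla^kB$, and let $r=\dim\caR\ge1$.

\begin{lemma}\label{lem:special}
    We have $\dim R_\eps(t)\ge r$ for all but at most $\binom r2$ real values of $\eps$.
\end{lemma}
\begin{proof}
    Let $\caR_k$ be the span of the columns of $B,\nabla B,\dots,\nabla^kB$.
    If $\caR_{k+1}=\caR_k$, then $\caR_k$ is $\nabla$-invariant and equals $\caR$.
    Hence $\caR$ has a basis $v_1,\dots,v_r$ in which $v_j$ is a column of $\nabla^kB$ for some $k\le j-1$.
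    The entries of $\nabla^kB$ are polynomials in $\eps$ of degree at most $k$ with analytic coefficients.
    So $(v_1,\dots,v_r)$ has a nonzero $r\times r$ minor $d(t,\eps)$ of degree at most $\binom r2$ in $\eps$.
    Choose $s\in\R$ such that $d(s,\cdot)$ is not the zero polynomial.
    By Lemma~\ref{lem:SM}, the claim holds whenever $d(s,\eps)\ne0$.
\end{proof}

By~\eqref{eq:easy}, it remains to show that $r\ge\dim\Wc$.
Since $\caK[\eps]$ is a principal ideal domain, we can write $\caR=[\tilde w]$, where the coordinates of $\tilde w$ lie in $\caK[\eps]$ and generate the unit ideal.
The next lemma shows that~\eqref{eq:plucker} can be made regular at any given time, including a crossing time.

\begin{lemma}\label{lem:regular}
    For each $s\in\R$ there is an integer $\nu$ such that $w=(t-s)^\nu\tilde w$ is a polynomial in $\eps$ with coefficients analytic near $s$, and
    \begin{equation}\label{eq:regular}
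        \dot w=\bigl(\hat A+\eps\hat\Lambda-q_0-\eps q_1\bigr)w
    \end{equation}
    for some scalar functions $q_0(t)$ and $q_1(t)$ that are analytic near $s$.
\end{lemma}
\begin{proof}
    By~\eqref{eq:plucker}, we have $\tilde q\tilde w=\hat M\tilde w-\frac{d}{dt}\tilde w$ for some $\tilde q\in\caK(\eps)$.
    Some $\caK[\eps]$-linear form takes the value $1$ on $\tilde w$.
    Applying it shows that $\tilde q\in\caK[\eps]$.
    Comparing degrees in $\eps$ then gives $\deg\tilde q\le1$.

    Choose $\nu$ so that the coefficients of $w$ are analytic at $s$ and do not all vanish there.
    Then~\eqref{eq:regular} holds with $q:=q_0+\eps q_1=\tilde q-\nu/(t-s)$.
    The coefficients of $qw=\hat Mw-\dot w$ are analytic at $s$.
    Suppose that $q_0$ or $q_1$ has a pole at $s$, and let $\mu\ge1$ be the larger pole order.
    Multiply $qw$ by $(t-s)^\mu$ and set $t=s$.
    We find that the product of a nonzero polynomial in $\R[\eps]$ and the nonzero polynomial vector $w(s,\cdot)$ is zero, which is impossible.
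\end{proof}

The key lemma describes the limit of the reachable subspace.

\begin{lemma}\label{lem:limit}
    There is an $r$-dimensional subspace $U\le\R^n$ such that $U(t):=e^{tA_0}U$ has the following properties.
    \begin{enumerate}
        \item $U(t+T)=U(t)$ and $\im B\le U(t)$ for all $t\in\R$.
        \item If $a\in N_1$ and $\delta_a(s)=0$, then $V(a)\bigl(U(s)\cap V(ta)\bigr)\le U(s)\cap V(ha)$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    \emph{[Weight spaces]}
    Let $f_\gamma$ $(\gamma\in\Gamma)$ be the distinct functions among the $\lambda_i$, and say that $i$ has \emph{color} $\gamma$ if $\lambda_i=f_\gamma$.
    Let $V_\gamma$ be the sum of the spaces $V(i)$ of color $\gamma$.
    Let $A_{\gamma'\gamma}$ be the block of $A$ that maps $V_\gamma$ to $V_{\gamma'}$, extended by zero to $\R^n$.
    By (A1), no arc joins two subsystems of the same color, so
    \[
        A=A_0+\sum_{\gamma\ne\gamma'}A_{\gamma'\gamma}.
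    \]
    We have $\bigwedge^r\R^n=\bigoplus_\beta E_\beta$, where $E_\beta=\bigotimes_\gamma\bigwedge^{\beta_\gamma}V_\gamma$ and $\beta\in\Z^\Gamma$ has sum $r$.
    Here $E_\beta=\{0\}$ if $\beta$ has a negative entry.
    The operator $\hat\Lambda$ acts on $E_\beta$ as the scalar $\sum_\gamma\beta_\gamma f_\gamma$.
    The operator $\hat A_0$ preserves $E_\beta$, and $\hat A_{\gamma'\gamma}$ maps $E_\beta$ into $E_{\beta+e_{\gamma'}-e_\gamma}$.
    The shifts $e_{\gamma'}-e_\gamma$ are nonzero and pairwise distinct.

    \emph{[Leading coefficient]}
    Fix $s\in\R$, and take $w,q_0,q_1$ from Lemma~\ref{lem:regular}, analytic on an open interval $\caI\ni s$.
    Write $w=\eps^dw_0+\eps^{d-1}w_1+\cdots$ with $w_0\not\equiv0$, where $w_1=0$ if $d=0$.
    The vector $w$ satisfies the Pl\"ucker relations, and $b\wedge w=0$ for each column $b$ of $B$.
    Taking leading coefficients in $\eps$ shows that $w_0$ satisfies the same equations.
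    Hence, wherever $w_0(t)\ne0$, it is decomposable and $\im B\le[w_0(t)]$.
    The coefficients of $\eps^{d+1}$ and $\eps^d$ in~\eqref{eq:regular} give
    \begin{align}
        0&=(\hat\Lambda-q_1)w_0,\label{eq:top}\\
        \dot w_0&=(\hat A-q_0)w_0+(\hat\Lambda-q_1)w_1.\label{eq:next}
    \end{align}
    Outside a discrete subset of $\caI$, we have $w_0(t)\ne0$ and the numbers $f_\gamma(t)$ are distinct.
    For such $t$, the space $[w_0(t)]$ is $\Lambda(t)$-invariant by~\eqref{eq:top} and (E2).
    It is therefore a direct sum of subspaces of the $V_\gamma$, so $w_0(t)$ lies in a single $E_\beta$.
    Some $\beta$ occurs for uncountably many $t$.
    By analyticity, $w_0(t)\in E_\beta$ for all $t\in\caI$, and $q_1=\sum_\gamma\beta_\gamma f_\gamma$.

    Now project~\eqref{eq:next} onto $E_\beta$ and onto $E_{\beta+e_{\gamma'}-e_\gamma}$.
    Writing $\pi_{\gamma'\gamma}$ for the latter projection, we obtain
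    \begin{align}
        \dot w_0&=(\hat A_0-q_0)w_0,\label{eq:transport}\\
        \hat A_{\gamma'\gamma}w_0&=(f_\gamma-f_{\gamma'})\,\pi_{\gamma'\gamma}w_1\qquad(\gamma\ne\gamma').\label{eq:cross}
    \end{align}

    \emph{[Property 1]}
    Equation~\eqref{eq:transport} has analytic coefficients on $\caI$, so
    \[
        w_0(t)=\exp\Bigl(-\int_s^tq_0\Bigr)\,e^{(t-s)\hat A_0}w_0(s).
    \]
    Since $w_0\not\equiv0$, it vanishes nowhere on $\caI$.
    Put $U(t)=[w_0(t)]$ for $t\in\caI$.
    Then $\im B\le U(t)$, and $U(t)=e^{(t-s)A_0}U(s)$ by (E3).
    Outside a discrete set we have $U(t)=[\tilde w_0(t)]$, where $\tilde w_0$ is the leading coefficient of $\tilde w$ in $\eps$.
    The vector $\tilde w_0$ is $T$-periodic and does not depend on $s$.
    By continuity, the local definitions of $U(t)$ agree on overlaps and define a $T$-periodic family on $\R$.
    The subspace $e^{-tA_0}U(t)$ is locally constant, and hence constant.

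    \emph{[Property 2]}
    Let $\delta_a(s)=0$, and let $\gamma$ and $\gamma'$ be the colors of $ta$ and $ha$.
    Since $w_1$ is analytic at $s$, equation~\eqref{eq:cross} gives $\hat A_{\gamma'\gamma}w_0(s)=0$.
    Since $w_0(s)\ne0$, the space $U(s)$ is $A_{\gamma'\gamma}$-invariant by (E2).
    By (A2), $a$ is the only arc from $ta$ to a subsystem of color $\gamma'$.
    So $A_{\gamma'\gamma}v=V(a)v$ for $v\in V(ta)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    If $B=0$, then $R_\eps(t)=\Wc=\{0\}$.
    Otherwise, take $U$ from Lemma~\ref{lem:limit} and put $W(i)=U\cap V(i)$.
    Since $A_0$ is block diagonal, $U(t)\cap V(i)=e^{tA(i)}W(i)$.
    By periodicity, $W(i)$ is invariant under $e^{TA(i)}$.

    By nonresonance, the map $z\mapsto e^{Tz}$ is injective on the spectrum of $A(i)$.
    Its derivative does not vanish, so its restriction to a small neighborhood of that spectrum has a holomorphic inverse.
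    By the functional calculus, $A(i)$ is a polynomial in $e^{TA(i)}$, and taking real parts makes the coefficients real.
    Hence $W(i)$ is $A(i)$-invariant, and $U(t)\cap V(i)=W(i)$ for all $t$.

    Each $\delta_a$ has a zero by (A1), so Lemma~\ref{lem:limit} gives $V(a)W(ta)\le W(ha)$ for every arc $a$.
    It also gives $\im B(i)\le W(i)$.
    Thus $W$ is a subrepresentation containing $\im B$, and
    \[
        \dim\Wc\le\sum_{i\in N_0}\dim W(i)\le\dim U=r.
    \]
    Lemma~\ref{lem:special} and~\eqref{eq:easy} now prove the first statement.

    For the second statement, consider the system on the reversed quiver with matrices $-A(i)^\top$ and $-V(a)^\top$, input matrices $C(i)^\top$, and signals $-\lambda_i$.
    It again satisfies the assumptions.
    Its subrepresentations are the orthogonal complements of those of $V$, so its controllable subrepresentation is $\Wno^\perp$.
    Its reachable subspace is $\bar O_\eps(t)^\perp$ by Lemma~\ref{lem:SM}, so the first statement applies.
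\end{proof}

\subsection{The role of the hypotheses}\label{subsec:examples}
If $\dot\eta=-M^\top\eta$, then $\frac{d}{dt}(\eta^\top x)=\eta^\top Bu$.
So a nonzero solution of this adjoint equation with $B^\top\eta\equiv0$ certifies uncontrollability.

Let $N^{(\ell)}$ be the network with vertices $0,1,\dots,\ell,*$ and arcs $0\to j$ and $j\to *$ for $1\le j\le\ell$.
Let the subsystems $0,\dots,\ell$ be scalar with zero local dynamics, and let the only input be $B(0)=1$.
Put the gain $1$ on $0\to j$ and a column vector $v_j$ on $j\to *$.
This system is network-respecting controllable if and only if the pair $(A(*),[v_1\ \cdots\ v_\ell])$ is controllable.
Subtracting one function from all signals multiplies $\Phi$ by a nonzero scalar, so we may assume that $\lambda_*=0$.
The adjoint equation is then
\begin{equation}\label{eq:adjoint}
    \dot\eta_0=-\eps\lambda_0\eta_0-\sum_{j=1}^\ell\eta_j,\qquad
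    \dot\eta_j=-\eps\lambda_j\eta_j-v_j^\top\eta_*,\qquad
    \dot\eta_*=-A(*)^\top\eta_* .
\end{equation}
By an \emph{exponential polynomial} we mean a real solution of a homogeneous linear differential equation with constant coefficients.

\begin{proposition}\label{prop:exp-poly}
    For every family of exponential polynomials on the vertices of $N^{(2)}$, there is a network-respecting controllable system on $N^{(2)}$ whose modulated system is uncontrollable for every $\eps$.
\end{proposition}
\begin{proof}
    After subtracting $\lambda_*$, write $\lambda_j(t)=b_j^\top e^{-tA_j^\top}c_j$ with $(A_j,b_j)$ controllable, for $j=1,2$.
    Put $A(*)=A_1\oplus A_2$, $v_1=(b_1,0)$, and $v_2=(0,b_2)$.
    This system is network-respecting controllable, and~\eqref{eq:adjoint} has the solution
    \[
        \eta_0=0,\quad\eta_1=1,\quad\eta_2=-1,\quad
        \eta_*=\eps\bigl(-e^{-tA_1^\top}c_1,\ e^{-tA_2^\top}c_2\bigr).\qedhere
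    \]
\end{proof}

Applied to admissible sinusoids, the proposition shows that nonresonance cannot be dropped from Theorem~\ref{thm:main}.
For constant signals one can take $A_j=0$ and $b_j=1$, so a single system defeats all constant modulations.

\begin{remark}[The signals have to cross]
    The zero in (A1) is needed even if every $\delta_a$ is nonconstant.
    Define $\theta(t)$ by $t=2\theta+\sin\theta$, and let $f=\dot\theta=1/(2+\cos\theta)$.
    This function is analytic, positive, and $4\pi$-periodic.
    On $N^{(4)}$ take $A(*)=O$ on $\R^4$, $v_j=e_j$, $\lambda_0=-f$, and $\lambda_j=jf$ for $1\le j\le4$.
    Then $\eta_*$ is a constant vector $c$, and $d\eta_j/d\theta+\eps j\eta_j=-c_j(2+\cos\theta)$.
    For $\eps\ne0$ this has a solution $\eta_j=c_jh_j$, where $h_j\in\operatorname{span}(1,\cos\theta,\sin\theta)$ does not depend on $c$.
    Four such functions are linearly dependent.
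    So we can choose $c\ne0$ with $\sum_j\eta_j=0$ and take $\eta_0=0$.
    The system is uncontrollable for every $\eps\neq0$.
\end{remark}

\begin{remark}[Equal signals and exceptional amplitudes]\label{rem:star}
    If two subsystems in series receive the same signal, then a pole-zero cancellation between them persists.
    So $\delta_a\equiv0$ must be excluded.
    Next, delete $*$ from $N^{(\ell)}$ to obtain a star with $n=\ell+1$.
    If the leaves $1$ and $2$ share a signal, then $\eta_1=-\eta_2\ne0$ certifies uncontrollability, so (A2) is needed.

    Finally, give the star the admissible signals $\lambda_j=\sin t/(j+2+\cos t)$ for $0\le j\le\ell$.
    Then $\eta_j=c_j(j+2+\cos t)^\eps$ at the leaves.
    For $\eps=0,1,\dots,\ell-2$, these $\ell$ powers are polynomials in $\cos t$ of degree at most $\ell-2$, so they are linearly dependent.
    Thus there can be $n-2$ exceptional amplitudes.
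    For stars, the count in Lemma~\ref{lem:special} is essentially the Wronskian bound on linearly dependent powers in~\cite{Rez03}.
    We do not know the optimal bound, nor whether analyticity can be relaxed.
\end{remark}

\begin{remark}[Modulating the links instead]\label{rem:links}
    Put $g_i(t)=\exp(\eps\int_0^t\lambda_i)$, and divide $x_i$, $u_i$, and $y_i$ by $g_i$.
    Then~\eqref{eq:mod} becomes the original networked system with $V(a)$ replaced by $(g_{ta}/g_{ha})V(a)$.
    This substitution preserves $\Wc$ and $\Wno$.
    So Theorem~\ref{thm:main} also holds for the system in which only the links are modulated in this way.
    For signals of mean zero, the link gains are periodic and equal to $1+O(\eps)$.
\end{remark}

\section{On modulation by elliptic functions}\label{sec:elliptic}
Proposition~\ref{prop:exp-poly} works because a subsystem can contain a copy of the signal generator.
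This suggests using a nonlinear oscillator, and we now show that a Duffing oscillator removes all exceptions.

Fix a modulus $\kappa\in(0,1)$, and let $K$ and $K'$ be the associated complete elliptic integrals.
We use the following properties of the Jacobi function $\cn$; see~\cite[Chapter~XXII]{WW27}.
It is elliptic with periods $4K$ and $2K+2\sqrt{-1}K'$.
On $\R$ it is real, bounded by $1$, and of mean zero, and it tends to the cosine as $\kappa\to0$.
Its poles are the points of $\sqrt{-1}K'+2K\Z+2\sqrt{-1}K'\Z$.
They are simple, and the residues are $\pm\sqrt{-1}/\kappa$.

We call a family of signals \emph{cnoidal} if
\[
    \lambda_i(t)=\cn(\omega t+\varphi_i)\qquad(i\in N_0),
\]
where $\omega>0$ and the real phases $\varphi_i$ are distinct modulo $2K$.
No two signals of such a family have a pole in common.

\begin{theorem}\label{thm:cn}
    Let $\lambda$ be cnoidal.
    For every networked LTI system on $N$, every $\eps\in\R\setminus\{0\}$, and every $t\in\R$, we have $R_\eps(t)=\Wc$ and $\bar O_\eps(t)=\Wno$.
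\end{theorem}

We prove a more general lemma, because the energy estimate requires nilpotent matrices in place of the projections $P_i$.

\begin{lemma}\label{lem:cn}
    Let $\lambda$ be cnoidal.
    Let $M(t)=X+\sum_i\lambda_i(t)X_i$, where $X$ and the $X_i$ are real $n\times n$ matrices and each $X_i$ has only real eigenvalues.
    For any real matrix $B$ with $n$ rows, the reachable subspace $R(t)$ of $(M,B)$ is the smallest subspace $Y$ that contains $\im B$ and is invariant under $X$ and all $X_i$.
\end{lemma}
\begin{proof}
    Clearly $R(t)\le Y$, and we may assume that $B\ne0$.
    Let $\caE$ be the field of elliptic functions for the common period lattice of the $\lambda_i$.
    Let $\caR=[w]\le\caE^n$ be the span of the columns of all $\nabla^kB$, and let $r=\dim\caR$.
    A nonzero elliptic function does not vanish identically on $\R$.
    Applying this to a minor of these columns gives $\dim R(t)\ge r$ by Lemma~\ref{lem:SM}.
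    It remains to prove that $r\ge\dim Y$.

    By~\eqref{eq:plucker}, $\dot w=(\hat M-q)w$ for some $q\in\caE$.
    For $z\in\C$, let $\nu_z$ be the least order at $z$ of a nonzero coordinate of $w$.
    Then $v=(t-z)^{-\nu_z}w$ is holomorphic at $z$, satisfies $v(z)\ne0$, and solves
    \[
        \dot v=\Bigl(\hat M-q-\frac{\nu_z}{t-z}\Bigr)v .
    \]
    A coordinate of $v$ that is nonzero at $z$ shows that $q$ has at most a simple pole there.
    Taking residues gives
    \[
        (\Res_z\hat M)\,v(z)=(\Res_zq+\nu_z)\,v(z).
    \]
    The matrix $\Res_zM$ is zero or a purely imaginary multiple of a single $X_i$.
    By (E3), the number $\Res_zq+\nu_z$ therefore has real part zero.
    Sum over $z$ modulo the lattice.
    The residues of the elliptic function $q$ sum to zero, so $\sum_z\nu_z=0$.

    Every nonzero coordinate of $w$ has order at least $\nu_z$ at each $z$, and its orders also sum to zero.
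    Hence its order is exactly $\nu_z$ everywhere.
    The ratio of two nonzero coordinates is thus an elliptic function without poles, that is, a constant.
    Consequently $\caR=U\otimes_\C\caE$ for an $r$-dimensional subspace $U\le\C^n$, and $U$ contains the columns of $B$.
    For $u\in U$ we have $Mu=-\nabla u\in\caR$, so $M(t)U\le U$ wherever $M$ is finite.
    Taking the residue at a pole of $\lambda_i$ gives $X_iU\le U$, and then $XU\le U$ as well.
    Therefore $U$ contains $Y$, and $r\ge\dim Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cn}]
    Lemma~\ref{lem:cn} with $X=A$ and $X_i=\eps P_i$ gives $R_\eps(t)=\Wc$.
    With $X=-A^\top$, $X_i=-\eps P_i$, and the input matrix $C^\top$, it gives $\bar O_\eps(t)^\perp=\Wno^\perp$.
\end{proof}

\subsection{Identification of the network}
The transfer function of a networked system does not in general determine its links.
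In contrast, a cnoidal modulation can be fixed before anything is known about the matrices, and it reveals the whole representation.
We deduce this from Theorem~\ref{thm:cn} by the usual argument for the uniqueness of minimal realizations.
An absent arc is regarded as a zero matrix.

\begin{corollary}\label{cor:ident}
    Let $V$ and $V'$ be network-respecting controllable and observable systems with the same set $N_0$ of subsystems and the same input and output dimensions at each subsystem.
    Their arcs and state dimensions may differ.
    Fix a cnoidal family, an amplitude $\eps\ne0$, and an interval $[t_0,t_1]$ with $t_0<t_1$.
    The two modulated systems have the same zero-state input-output map on $[t_0,t_1]$ if and only if there are isomorphisms $g_i\colon V(i)\to V'(i)$ such that, for all $i$ and $a$,
    \[
        A'(i)=g_iA(i)g_i^{-1},\quad V'(a)=g_{ha}V(a)g_{ta}^{-1},\quad B'(i)=g_iB(i),\quad C'(i)=C(i)g_i^{-1}.
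    \]
\end{corollary}
\begin{proof}
    Such isomorphisms intertwine the two modulated systems, so the condition is sufficient.

    Conversely, form the networked system with state spaces $V(i)\oplus V'(i)$ that feeds the same input to $V$ and $V'$ and outputs $y-y'$.
    Let $G$ be its controllable subrepresentation.
    The output at time $t_1$ vanishes for every input, so Theorem~\ref{thm:cn} gives $Cx=C'x'$ for all $(x,x')\in G$.
    The projection of $G$ to $V$ is a subrepresentation containing $\im B$, so it is all of $V$.
    The kernel of this projection is a subrepresentation of $V'$ contained in $\ker C'$, so it is zero.
    The same holds with $V$ and $V'$ exchanged.
    Hence each $G(i)$ is the graph of an isomorphism $g_i$.
    The first two identities express that $G$ is a subrepresentation.
    The third holds because $G$ contains the input directions, and the fourth because $Cx=C'x'$ on $G$.
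\end{proof}

\subsection{Control energy at small amplitudes}
For $Y\le\R^n$, let $\langle A\mid Y\rangle$ be the smallest $A$-invariant subspace containing $Y$.
Define
\begin{equation}\label{eq:chain}
    F_{-1}=\{0\},\qquad F_0=\langle A\mid\im B\rangle,\qquad
    F_{k+1}=\Bigl\langle A\Bigm|\sum_{i\in N_0}P_iF_k\Bigr\rangle\quad(k\ge0).
\end{equation}
Thus $F_0$ is the ordinary controllable subspace, and each step splits the current subspace along the subsystems and closes it under the dynamics.
The chain increases and stays in $\Wc$.
Its limit is invariant under $A$ and all $P_i$, so it equals $\Wc$.
The \emph{depth} of a nonzero state $x\in\Wc$ is the least $k$ with $x\in F_k$.

Fix a horizon $\tau>0$.
Let $J_\eps(x)$ be the infimum of $\int_0^\tau\|u\|^2dt$ over the inputs that steer~\eqref{eq:mod} from $0$ at time $0$ to $x$ at time $\tau$.
We put $J_\eps(x)=\infty$ if there is no such input.

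\begin{theorem}\label{thm:energy}
    Fix a networked LTI system, a horizon $\tau$, and a state $x\in\Wc\setminus\{0\}$ of depth $k$.
    \begin{enumerate}
        \item There is $c>0$ such that $J_\eps(x)\ge c\,\eps^{-2k}$ for all $0<\eps\le1$ and all measurable signals with $|\lambda_i|\le1$.
        \item For each cnoidal family there is $c'$ such that $J_\eps(x)\le c'\eps^{-2k}$ for all $0<\eps\le1$.
    \end{enumerate}
\end{theorem}
\begin{proof}
    We restrict the system to $\Wc$.
    Let $H_j$ be the orthogonal complement of $F_{j-1}$ in $F_j$, so that $\Wc=\bigoplus_{j\ge0}H_j$.
    Let $D_\eps$ act on $H_j$ as multiplication by $\eps^j$.
    Since $\im B\le H_0$, the rescaled state $\xi(t)=D_\eps^{-1}x(t)$ satisfies
    \[
        \dot\xi=M_\eps(t)\xi+Bu,\qquad
        M_\eps=D_\eps^{-1}AD_\eps+\sum_i\lambda_i(t)\,\eps D_\eps^{-1}P_iD_\eps .
    \]
    Conjugation by $D_\eps$ multiplies a block from $H_j$ to $H_l$ by $\eps^{j-l}$.
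    We have $AF_j\le F_j$ and $P_iF_j\le F_{j+1}$.
    Hence $M_\eps$ is a polynomial in $\eps$, and
    \[
        M_0=\bar A+\sum_i\lambda_i(t)\bar P_i,
    \]
    where $\bar A$ consists of the blocks $H_j\to H_j$ of $A$, and $\bar P_i$ consists of the blocks $H_j\to H_{j+1}$ of $P_i$.
    If $x^{(k)}\ne0$ denotes the component of the target $x$ in $H_k$, then
    \begin{equation}\label{eq:target}
        \eps^{-k}\|x^{(k)}\|\le\|D_\eps^{-1}x\|\le\eps^{-k}\|x\|\qquad(0<\eps\le1).
    \end{equation}

    \emph{[Lower bound]}
    The norm of $M_\eps(t)$ is bounded uniformly in $\eps\in[0,1]$, in $t$, and in the signals.
    By Gronwall's inequality, $\|\xi(\tau)\|\le c_1\|u\|_{L^2}$ with a constant $c_1$ that depends only on the system and $\tau$.
    Together with~\eqref{eq:target}, this proves statement 1.

    \emph{[Upper bound]}
    We first show that $(M_0,B)$ is controllable on $\Wc$.
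    The matrices $\bar P_i$ are nilpotent, so Lemma~\ref{lem:cn} applies.
    Let $Y$ be a subspace that contains $\im B$ and is invariant under $\bar A$ and all $\bar P_i$.
    Then $H_0\le Y$, because $\bar A=A$ on $H_0=F_0$.
    Suppose that $H_j\le Y$.
    Identify $H_{j+1}$ with $F_{j+1}/F_j$, on which $A$ induces $\bar A$.
    By~\eqref{eq:chain}, this quotient is generated under $\bar A$ by the images of the spaces $P_iF_j$.
    Since $P_iF_{j-1}\le F_j$, these images are the spaces $\bar P_iH_j$.
    Hence $H_{j+1}\le Y$, and $Y=\Wc$ by induction.

    It follows that the reachability Gramian $G_\eps$ of $(M_\eps,B)$ on $[0,\tau]$ is positive definite on $\Wc$ for $\eps=0$.
    It is positive definite for $0<\eps\le1$ by Theorem~\ref{thm:cn}.
    Since $G_\eps$ is continuous in $\eps$, its inverse is bounded on $[0,1]$.
    The minimum energy is $J_\eps(x)=(D_\eps^{-1}x)^\top G_\eps^{-1}(D_\eps^{-1}x)$, so~\eqref{eq:target} proves statement 2.
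\end{proof}

\begin{remark}
    Every depth occurs, even with scalar subsystems and zero local dynamics.
    Take vertices $s_0,\dots,s_\ell$ with the input at $s_0$.
    Join $s_{j-1}$ to $s_j$ by two paths of length two, with gains $(1,1)$ and $(1,-1)$.
    The two paths cancel, and each step of~\eqref{eq:chain} removes one cancellation.
    So the unit vector at $s_\ell$ has depth $\ell$.
\end{remark}

\begin{remark}
    Sinusoids of a common frequency need not attain the optimal order.
    Take the star of Remark~\ref{rem:star} with four leaves and $\lambda_j=\cos(t+\varphi_j)$.
    Choose $c\in\R^4\setminus\{0\}$ with $\sum_jc_j=0$ and $\sum_jc_j\sin(t+\varphi_j)\equiv0$.
    The adjoint solution with $\eta_j=c_j\exp(-\eps\sin(t+\varphi_j))$ at the leaves and $\eta_0(\tau)=0$ has $\eta_0=O(\eps^2)$ on $[0,\tau]$.
    The state $x=(0,c)$ has depth $1$, and any input that reaches it satisfies $\int_0^\tau\eta_0u\,dt=\eta(\tau)^\top x=\|c\|^2+O(\eps)$.
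    Its energy is therefore of order at least $\eps^{-4}$, whereas a cnoidal family achieves $\eps^{-2}$.
\end{remark}

\end{document}
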